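\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\RP}{R_{\rm P}}
\newcommand{\RS}{R_{\rm S}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eone}{\mathbf e_1}

\title{Sharp Limits on Spatial Curve Reconstruction\\ with Cross-Correlated Principal Component Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}ABSTRACT\end{center}
{\small
The SPACE method of Liu, Ray and Hooker reconstructs sparsely observed curves by assuming that scores of different principal components are uncorrelated at all pairs of locations. We determine how much of its improvement over PACE, which treats curves as independent, survives without this assumption. We consider Gaussian curves with $K$ components and give SPACE the true value of every quantity that it models. Its mean squared error is then at most $(1+\sqrt K)^2/4$ times that of PACE. For any number of observations per curve, this constant is approached by stationary lattice models with uniform observation times and Mat\'ern scores of small smoothness. If the assumption holds on the edges of a graph, $K$ is replaced by the Lov\'asz number $\vartheta$ of the graph. That bound is also sharp, given at least $K$ observations per curve and general correlation functions. We then prove a lower bound for all methods. If the SPACE model predicts an error ratio $r$ relative to PACE, the best ratio that can be guaranteed is exactly $\min(1,\vartheta r)$, even for a method that knows the true covariance. Finally, if SPACE obtains its correlations from population eigenvalue ratios, which the original algorithm estimates, its loss to PACE is unbounded already for $K=2$.
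\par}

\section{Introduction}\label{sec:intro}
Functional data are often collected over a region, with one curve at each location and only a few noisy measurements on each curve. Satellite records of vegetation, in which clouds hide parts of the year, are a typical case. A basic task is to fill the gaps in each curve.

The usual starting point is an expansion of the centered curve at location $x$ in functional principal components (fPCs),
\[
X_x(t)=\sum_{k=1}^K\xi_k(x)\phi_k(t).
\]
For independent curves, the PACE method of \citet{YMW} predicts the scores $\xi_k(x)$ by their conditional expectations given the measurements on that curve. The SPACE method of \citet{LRH} conditions on the measurements at all locations. It gives each score field $\xi_k$ its own Mat\'ern correlation and, for parsimony, assumes that
\begin{equation}\label{eq:weak}
\Cov(\xi_p(x),\xi_q(z))=0\quad\text{for all }p\ne q\text{ and all locations }x,z .
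\end{equation}
Their main empirical finding is that SPACE reconstructs curves better than PACE. Under \eqref{eq:weak} and with known parameters, it can never do worse. However, the Karhunen--Lo\`eve expansion gives \eqref{eq:weak} only for $x=z$, and its failure at other lags is familiar in geostatistics \citep{Goo}.

Assumption \eqref{eq:weak}, now called weak separability, remains central in the field. \citet{ZL} build their spatial fPC method on it, and \citet{Liang} test it. \citet{HD} give rates for estimating cross-covariance surfaces without it. We know of no result that says what remains of the advantage over PACE when it fails.

The closest work concerns prediction with a wrong covariance. \citet{Cle} bounds the loss relative to the optimal predictor when the true and working covariances are comparable in both directions, which need not hold here. \citet{ZC} ask when correctly specified cokriging fails to beat kriging. A covariance matrix with $K\times K$ blocks is at most $K$ times its block diagonal. This is the pinching inequality \citep{Hay}, and its weighted form underlies covariance intersection \citep{JU,TZM}. It implies that the error of SPACE is at most $K$ times that of PACE. Its version for graphs follows directly from \citet{Lov}. We use these inequalities and claim no novelty for them.

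This paper finds the exact worst case. The factor $K$ improves to $(1+\sqrt K)^2/4$, and no further. More precisely, we find the largest possible error of SPACE for each value of the improvement that its own model predicts. A predicted reduction of the error by a factor greater than $K$ guarantees a real improvement. A predicted reduction by a factor strictly between $1$ and $K$ can turn into a loss. In that range no other method can guarantee a reduction by any fixed factor, because cross-correlation can cancel almost all the useful information in neighboring curves. If \eqref{eq:weak} is known for some pairs of components, the role of $K$ passes to a Lov\'asz number.

The upper bound has a short proof. Most of the work is to attain it in the setting for which SPACE was designed: stationary, short-range dependent scores on a large grid, smooth eigenfunctions and independent uniform observation times.

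Sections \ref{sec:model} and \ref{sec:methods} define the model and the errors. Section \ref{sec:worst} states the sharp bounds. Section \ref{sec:sym} examines which eigenfunctions permit a loss and treats the eigenvalue ratios of the original algorithm. Section \ref{sec:conc} concludes, and the proofs are in Appendices \ref{app:upper}--\ref{app:sym}.

\section{Cross-Correlated Functional Data Model}\label{sec:model}
We first describe the general model used for upper bounds, and then the narrower class that contains our examples.

\subsection{Scores and Observations}
There are $N$ locations and $K\ge2$ orthonormal functions $\phi=(\phi_1,\dots,\phi_K)^T$ on $[0,1]$. The mean curve is known and has been subtracted. At location $x$ we observe
\begin{equation}
Y_{xj}=\phi(T_{xj})^T\xi(x)+\epsilon_{xj},\qquad j=1,\dots,m_x ,
\end{equation}
where $\xi(x)=(\xi_1(x),\dots,\xi_K(x))^T$ and the errors are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$. The design, meaning the counts and the times, may have any joint distribution. The design, scores and errors are independent.

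The scores are centered and jointly Gaussian, with
\begin{equation}\label{eq:KL}
\Cov(\xi(x))=\Lambda=\diag(\lambda_1,\dots,\lambda_K),\qquad \lambda_k>0 .
\end{equation}
Thus the $\phi_k$ are the true fPCs. Their labels need not follow the order of the eigenvalues. Let $\Sigma$ be the covariance matrix of all $NK$ scores, and let $\Sigma_{pq}$ be its $N\times N$ block for the fields $\xi_p$ and $\xi_q$. The \emph{working covariance} $\Sigma_0$ is obtained by setting $\Sigma_{pq}=0$ for $p\ne q$.

Partial knowledge of \eqref{eq:weak} is described by a graph $\cG$ on $\{1,\dots,K\}$:
\begin{description}
\item[(G)] $\Sigma_{pq}=0$ whenever $\{p,q\}$ is an edge of $\cG$.
\end{description}
The Lov\'asz number of $\cG$ is
\begin{equation}\label{eq:theta}
\vartheta=\max\{\lambda_{\max}(B): B\text{ is a correlation matrix with }B_{pq}=0\text{ on all edges}\}.
\end{equation}
This is Theorem 4 of \citet{Lov} after a diagonal rescaling. The complete graph gives \eqref{eq:weak} and $\vartheta=1$. The empty graph imposes nothing and gives $\vartheta=K$. The five-cycle gives $\vartheta=\sqrt5$.

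\subsection{Lattice Models and Mat\'ern Scores}
A \emph{lattice model} satisfies three more conditions.
\begin{description}
\item[(L1)] The scores form a stationary field on $\mathbb Z^2$ with exponentially decaying covariances. The locations are $\{1,\dots,n\}^2$.
\item[(L2)] Each curve is observed $m$ times, and all times are i.i.d.\ uniform on $[0,1]$.
\item[(L3)] The eigenfunctions are infinitely differentiable and the eigenvalues are distinct.
\end{description}
The model does not change with $n$. It has \emph{Mat\'ern scores} if the correlation of each field $\xi_k$ at lag $\Delta$ is $\rho(|\Delta|;\zeta_k,\nu_k)$, where
\begin{equation}\label{eq:matern}
\rho(d;\zeta,\nu)=\frac{2^{1-\nu}}{\Gamma(\nu)}\Big(\frac d\zeta\Big)^{\nu}K_\nu\Big(\frac d\zeta\Big)
=\frac{\zeta^{-2\nu}}{\Gamma(\nu)}\int_0^\infty e^{-d^2/(4s)}s^{\nu-1}e^{-s/\zeta^2}\,ds
\end{equation}
and $K_\nu$ is the modified Bessel function.

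We say that a vector of quantities \emph{approaches} a point over a class of lattice models if, for every $\delta>0$, some model in the class keeps the vector within $\delta$ of that point for all large $n$. The set of points approached is closed.

\section{Reconstruction Methods and Their Errors}\label{sec:methods}
Let $\Phi_x$ be the matrix with rows $\phi(T_{xj})^T$, and stack all observations as $Y=\Phi\xi+\epsilon$. The PACE and SPACE predictors are
\begin{equation}\label{eq:rules}
\hat\xi^{\rm P}(x)=\Lambda\Phi_x^T(\Phi_x\Lambda\Phi_x^T+\sigma^2I)^{-1}Y_x,\qquad
\hat\xi^{\rm S}=\Sigma_0\Phi^T(\Phi\Sigma_0\Phi^T+\sigma^2I)^{-1}Y .
\end{equation}
Both use the true eigenfunctions, eigenvalues and noise variance. SPACE also uses the true spatial correlation of every score field, so its only misspecification is \eqref{eq:weak}.

The error of a reconstruction is $N^{-1}\sum_xE\int_0^1(\hat X_x-X_x)^2\,dt$, where the expectation includes the design. For $\hat X_x=\phi^T\hat\xi(x)$ it equals $N^{-1}E|\hat\xi-\xi|^2$. We compare four errors.
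\begin{itemize}
\item $\RP$ is the error of PACE. By \eqref{eq:KL}, it is the same under $\Sigma$ and $\Sigma_0$.
\item $\RS$ is the actual error of SPACE, computed under $\Sigma$.
\item $R_0$ is the predicted error of SPACE, computed under $\Sigma_0$.
\item $R_*$ is the error of the conditional expectation under $\Sigma$. No method, linear or not, has a smaller error.
\end{itemize}
Since SPACE is optimal under $\Sigma_0$, the predicted ratio $R_0/\RP$ lies in $(0,1]$. It can be computed from the inputs of SPACE and the distribution of the design.

\section{Worst-Case Properties of Reconstructions}\label{sec:worst}
The bounds for SPACE are expressed through the function
\begin{equation}
h_\vartheta(r)=
\begin{cases}
\vartheta r,&0<r\le1/\vartheta,\\[2pt]
\big(r+\sqrt{(\vartheta-1)r(1-r)}\,\big)^2,&1/\vartheta\le r\le1 .
\end{cases}
\end{equation}

\subsection{The Exact Bound for SPACE}
\begin{theorem}\label{thm:upper}
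Under {\rm(G)}, for any locations and any design,
\[
\frac{\RS}{\RP}\le h_\vartheta\Big(\frac{R_0}{\RP}\Big)\le\frac{(1+\sqrt\vartheta)^2}{4}.
\]
The maximum of $h_\vartheta$ equals the right-hand side and occurs at $r=(1+\vartheta^{-1/2})/2$.
\end{theorem}

With $\vartheta=K$, the constant is about $1.46$, $1.87$, $2.62$ and $4.33$ for $K=2,3,5$ and $10$. The next theorem shows that the whole curve $h_\vartheta$ is sharp.

\begin{theorem}\label{thm:sharp}
Let $0<r<1$. The pair $(R_0/\RP,\RS/\RP)$ approaches
\begin{enumerate}
\item[\rm(a)] $(r,h_K(r))$ over lattice models with Mat\'ern scores, for every $m\ge1$;
\item[\rm(b)] $(r,h_\vartheta(r))$ over lattice models that satisfy {\rm(G)} and whose score fields share one correlation function, for every graph $\cG$ and every $m\ge K$;
\item[\rm(c)] $(r,\;r^2+(K-1)r(1-r))$ over lattice models with Mat\'ern scores and $\nu_1=\dots=\nu_K=\nu$, for every fixed $\nu>0$ and $m\ge K\ge3$.
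\end{enumerate}
\end{theorem}

Note that $h_\vartheta(r)>1$ exactly when $1/\vartheta<r<1$. In part (a) the smoothness parameters tend to zero. Part (c) includes the exponential correlation used in the simulations of \citet{LRH}. At $r=1/2$ it gives the ratio $K/4$, so fixing $\nu$ does not change the leading term for large $K$.

The mechanism in part (a) is as follows. Each score is the sum of a local part and a slowly varying part. The local parts of different components are positively correlated and the slow parts are negatively correlated, so that \eqref{eq:KL} holds. The neighbors of a curve reveal its slow part. If the curve is observed only on an interval where all eigenfunctions are constant, its own data give one linear combination of the local parts. SPACE divides this combination among the components as if they were independent, and it moves the leading score in the wrong direction. PACE nearly ignores the same data, because the slow part dominates them.

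The errors in this example need not be small. For $1/K<r<1$, the proof shows that $\RP/\tr\Lambda$ can be near $1$ while $R_*/\RP$ is near $0$. SPACE is then worse than reporting the mean curve, although almost exact reconstruction is possible.

\subsection{A Lower Bound for All Methods}
One might hope to secure the predicted improvement by also modeling the cross-covariances. Even exact knowledge of them does not move the threshold $1/\vartheta$.

\begin{theorem}\label{thm:all}
Under {\rm(G)}, the rule that uses SPACE when $R_0/\RP\le1/\vartheta$, and PACE otherwise, has error at most $\min(\RP,\vartheta R_0)$. Conversely, for every graph $\cG$, every $m\ge1$ and every $0<r<1$, the pair $(R_0/\RP,R_*/\RP)$ approaches
\[
\big(r,\ \min(1,\vartheta r)\big)
\]
over lattice models that satisfy {\rm(G)} and whose score fields share one Mat\'ern correlation.
\end{theorem}

Here too the smoothness tends to zero. For the empty graph, a separable Mat\'ern working model with all its parameters correct can predict a $K$-fold reduction in error when PACE is already almost optimal.

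Verifying \eqref{eq:weak} for a few pairs helps little. If $\cG$ has $j$ edges, Tur\'an's theorem gives an independent set of size at least $K^2/(K+2j)$, and $\vartheta$ is at least that size. To keep $\vartheta$ bounded as $K$ grows, one must verify a positive fraction of all pairs.

\section{Symmetry and Eigenvalue Ratios}\label{sec:sym}
The extremal examples have special eigenfunctions, a dominant first eigenvalue and small noise. This section shows that some loss occurs without these features, and then considers how SPACE obtains its correlations.

\subsection{Symmetric and Asymmetric Eigenfunctions}
\begin{proposition}\label{prop:sym}
Let $\chi:[0,1]\to[0,1]$ satisfy $\phi_k\circ\chi=s_k\phi_k$ with $s_k=\pm1$ for all $k$. Suppose that applying $\chi$ to all times preserves the distribution of the design. Then deleting all blocks $\Sigma_{pq}$ with $s_p\ne s_q$ leaves $\RP$, $R_0$ and $\RS$ unchanged.
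\end{proposition}

The simulations of \citet{LRH} use eigenfunctions proportional to $1$ and $\sin(2\pi t)$, to which $\chi(t)=1-t$ applies. For them $\RS=R_0$, whatever the cross-correlation. This protection is exceptional. Write $G(t,t)=\sum_k\lambda_k\phi_k(t)^2$.

\begin{theorem}\label{thm:generic}
Fix $m\ge1$, and fix eigenfunctions and eigenvalues satisfying {\rm(L3)}. Suppose that
\begin{equation}\label{eq:asym}
\int_0^1\phi_p(t)\phi_q(t)G(t,t)\,dt\ne0\quad\text{for some }p\ne q .
\end{equation}
For every $\sigma$ outside a discrete subset of $(0,\infty)$, there is a lattice model with these ingredients in which the score fields share one exponential correlation and $\inf_{n\ge2}(\RS-\RP)>0$.
\end{theorem}

For example, take $K=2$ and the Brownian eigenfunctions $\phi_k(t)=\sqrt2\sin((k-\frac12)\pi t)$. The integral in \eqref{eq:asym} is then $-\lambda_1/2$. Theorem \ref{thm:generic} does not assert that the loss is large.

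\subsection{Correlations from Eigenvalue Ratios}
Let $G_\Delta(s,t)=\Cov(X_x(s),X_{x+\Delta}(t))$. The correlations used so far are given by the projection formula $\langle\phi_k,G_\Delta\phi_k\rangle/\lambda_k$, as in \citet{ZL}. The original algorithm instead estimates the ratio of the $k$th largest eigenvalues of $G_\Delta$ and $G_0$. Without \eqref{eq:weak}, these ratios admit no analogue of Theorem \ref{thm:upper}, even when the Mat\'ern family fits them perfectly.

\begin{theorem}\label{thm:ratio}
Let $K=2$, $m\ge2$, $\phi_1=1$ and $\phi_2=\sqrt2\sin(2\pi t)$. For every $A>0$ there is a lattice model whose two eigenvalue ratios are exactly $e^{-|\Delta|/\zeta}$ and $e^{-|\Delta|}$, for some $\zeta>1$, and in which SPACE run with these correlations has error at least $A\RP$ for all large $n$.
\end{theorem}

The two eigenvalues in this example are distinct but close.

\section{Conclusion}\label{sec:conc}
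Without weak separability, and with all modeled quantities correct, SPACE can lose to PACE by the factor $(1+\sqrt K)^2/4$ and no more. Its predicted improvement guarantees a real one when it exceeds $K$, or $\vartheta$ under partial knowledge, and no method has a better threshold. These guarantees require the true score correlations, which eigenvalue ratios need not supply.

Our results concern Gaussian curves of finite rank and exclude estimation error. Two exact constants remain open. For fixed Mat\'ern smoothness and $m\ge K\ge3$, the worst ratio lies between $K/4$ and $(1+\sqrt K)^2/4$. For a general graph, we have proved that Theorem \ref{thm:upper} is sharp only for $m\ge K$ and without the Mat\'ern restriction.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Call a rule \emph{linear} if it is linear in $Y$ with coefficients that depend on the design. Let $e$ be a random vector that is linear in $(\xi,\epsilon)$ given the design. Write $\|e\|^2=N^{-1}E|e|^2$ under $\Sigma$. Write $\|e\|_0$ and $\langle\cdot,\cdot\rangle_0$ for the corresponding norm and inner product under $\Sigma_0$. Let $e_{\rm P}$ and $e_{\rm S}$ be the error vectors of the rules \eqref{eq:rules}.

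\begin{lemma}\label{lem:dom}
Under {\rm(G)}, $\|e\|^2\le\vartheta\|e\|_0^2$. If $e$ is the error vector of a linear rule and $\|e\|_0<\infty$, then $\langle e,e_{\rm S}\rangle_0=R_0$ and
\begin{equation}\label{eq:transfer}
\big|\sqrt{\RS}-\|e\|\big|\le\sqrt{K(\|e\|_0^2-R_0)} .
\end{equation}
\end{lemma}
\begin{proof}
Condition on the design. Each coordinate of $e$ has the form $Z_0+\sum_{k=1}^KZ_k$, where $Z_0$ is linear in the noise and $Z_k$ is linear in the field $\xi_k$. The variables $Z_p$ and $Z_q$ are uncorrelated on the edges of $\cG$. So \eqref{eq:theta} gives $\Var(\sum_{k\ge1} Z_k)\le\vartheta\sum_{k\ge1}\Var(Z_k)$, and the last sum is the variance under $\Sigma_0$. The noise contributes equally under both laws, and $\vartheta\ge1$. This proves the first claim.

Under $\Sigma_0$, SPACE is the conditional expectation. Hence $e_{\rm S}$ is orthogonal to $e-e_{\rm S}$, which is a function of the data. So $\langle e,e_{\rm S}\rangle_0=R_0$ and $\|e-e_{\rm S}\|_0^2=\|e\|_0^2-R_0$. Apply the first claim to $e-e_{\rm S}$ and use $\vartheta\le K$.
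\end{proof}

To prove the theorem, rescale so that $\RP=1$ and put $r=R_0$. Then $\|e_{\rm P}\|=\|e_{\rm P}\|_0=1$. For $\theta\ge0$, Lemma \ref{lem:dom} gives
\[
\sqrt{\RS}\le\theta\|e_{\rm P}\|+\|e_{\rm S}-\theta e_{\rm P}\|
\le\theta+\sqrt\vartheta\,\sqrt{(r-\theta)^2+r(1-r)} .
\]
If $r\le1/\vartheta$, take $\theta=0$. Otherwise take $\theta=r-\sqrt{r(1-r)/(\vartheta-1)}$, which is nonnegative. In both cases the right side is $\sqrt{h_\vartheta(r)}$.

The first branch of $h_\vartheta$ is at most $1$. On the second, write $r=(1+\cos\beta)/2$ with $0\le\beta\le\pi$. Then
\[
\sqrt{h_\vartheta(r)}=\tfrac12\big(1+\cos\beta+\sqrt{\vartheta-1}\,\sin\beta\big)\le\tfrac12(1+\sqrt\vartheta),
\]
with equality at $\cos\beta=\vartheta^{-1/2}$. \qed

\section{Construction of the Examples}\label{app:constr}
Every lattice covariance function $C(\Delta)$ below is even, takes symmetric matrix values and decays exponentially. Its spectral density is $F(\omega)=\sum_\Delta C(\Delta)e^{-i\omega\cdot\Delta}$, and $C$ is a valid covariance exactly when $F\succeq0$. Integrals of spectral densities use the uniform probability measure on $[-\pi,\pi]^2$. By aliasing \citep{Ste}, the Mat\'ern correlation has lattice spectral density
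\begin{equation}\label{eq:alias}
c_\nu\zeta^{-2\nu}\tilde f_\zeta(\omega),\qquad
\tilde f_\zeta(\omega)=\sum_{j\in\mathbb Z^2}\big(\zeta^{-2}+|\omega+2\pi j|^2\big)^{-\nu-1},
\end{equation}
where $c_\nu>0$ depends only on $\nu$.

\subsection{Eigenfunctions}
Fix a unit vector $v\in\mathbb R^K$ with $0<v_1<1$. Let $\eone$ be the first coordinate vector and put $y=\eone-v_1v$. Then $y\perp v$ and $(y_2,\dots,y_K)\ne0$. For $M\succeq0$ define
\[
\cV(M)=\min_{c\in\mathbb R}\,(\eone-cy)^TM(\eone-cy).
\]
This is the conditional variance of $Z_1$ given $y^TZ$ when $Z\sim N(0,M)$. It is monotone and homogeneous in $M$. Since $\eone=v_1v+y$,
\begin{equation}\label{eq:eig}
\cV(M)=\beta v_1^2\quad\text{whenever }Mv=\beta v .
\end{equation}
For a positive diagonal matrix $L$ we have $\cV(L)=L_1-L_1^2y_1^2/(y^TLy)$. Hence
\begin{equation}\label{eq:big}
\cV(L)\to1\quad\text{as }L_1\to1\text{ and }L_2,\dots,L_K\to\infty .
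\end{equation}

Fix $0<\ell<1$. Let $b(t)=e^{-1/(t-\ell)}$ for $t>\ell$ and $b(t)=0$ otherwise. The functions $bP$, where $P$ is a polynomial of degree at most $K-1$ and $\int_0^1bP\,dt=0$, form a space of dimension $K-1$. Let $\psi_1,\dots,\psi_{K-1}$ be an orthonormal basis of it, and let $\psi_K=1$. These $K$ functions are smooth and orthonormal. On $(\ell,1)$ they are analytic and linearly independent, since letting $t\downarrow\ell$ isolates the coefficient of $\psi_K$. Hence $\psi_1\ne0$ almost everywhere on $(\ell,1)$, and $\det(\psi_k(t_j))\ne0$ almost everywhere on $(\ell,1)^K$.

Let $\eta$ be a centered stationary Gaussian field in $\mathbb R^K$ whose covariance at lag zero is a positive diagonal matrix $L$. For small $\tau>0$ put
\[
S=\diag\big(1,\ \tau(2L_2)^{-1/2},\dots,\tau(KL_K)^{-1/2}\big),\qquad \alpha=1/|S^{-1}y|\asymp\tau .
\]
The unit vector $\alpha S^{-1}y$ has first coordinate $O(\tau)$. So it is the last column of an orthogonal matrix $Q$ with $Q\eone=\eone+O(\tau)$. Define a lattice model by
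\begin{equation}\label{eq:model}
\phi=Q\psi,\qquad \xi(x)=S\eta(x),\qquad \sigma=\tau^2 .
\end{equation}
Its eigenvalues $L_1,\tau^2/2,\dots,\tau^2/K$ are distinct, and $\xi$ has the same correlations as $\eta$. The curves satisfy
\begin{equation}\label{eq:curves}
X_x(t)=\alpha\,y^T\eta(x)\quad(t\le\ell),\qquad
X_x(t)=\psi_1(t)\eta_1(x)+O(\tau)|\eta(x)|\quad(\text{all }t).
\end{equation}

\subsection{Reduction to One Location}
\begin{lemma}\label{lem:reduce}
Consider the models \eqref{eq:model}.
\begin{enumerate}
\item[\rm(a)] Let $B$ be a correlation matrix. Let $\eta$ range over a sequence of fields with $C(0)=L$, with $C(\Delta)\to L-B$ for every $\Delta\ne0$, and with $F\succeq\kappa B$ for scalars $\kappa\to1$. For any fixed $m\ge1$ and $\ell$, the vector $\ell^{-m}(\RP,R_0,\RS,R_*)$ approaches
\[
\big(\cV(L),\ v_1^2,\ v_1^2\,v^TBv,\ \cV(B)\big).
\]
\item[\rm(b)] Let $\eta$ be fixed, with $f_k=F_{kk}>0$ and $\int1/f_k=1$ for all $k$. Put $B_{pq}=\int F_{pq}/(f_pf_q)$. If $m\ge K$ and $\ell$ may vary, then $\ell^{-m}(\RP,R_0,\RS)$ approaches $\big(\cV(L),\ v_1^2,\ v_1^2\,v^TBv\big)$.
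\end{enumerate}
\end{lemma}

\begin{proof}
Call a location \emph{blind} if all its times lie in $[0,\ell]$. This has probability $\ell^m$.

\emph{Step 1: lower bounds.} Work under either the true or the working law. Let $M$ be the conditional covariance of $\eta(0)$ given all $\eta(\Delta)$ with $\Delta\ne0$. By \eqref{eq:curves}, the data at a blind location $x$ depend only on $y^T\eta(x)$ and independent noise. Revealing $y^T\eta(x)$ and the field at all other locations shows that
\begin{equation}\label{eq:lower}
\text{every rule has error at least }\ell^m\cV(M).
\end{equation}
Revealing only $y^T\eta(x)$ shows that $\RP\ge\ell^m\cV(L)$.

\emph{Step 2: an explicit linear rule.} Let $W\subset\mathbb Z^2\setminus\{0\}$ be finite. Let $\hat\eta(x)$ be a translation-invariant linear predictor with finite second moments that uses only the times and observations at $x+W$. Replace it by zero if $x+W$ leaves the grid. Given $c\in\mathbb R$, estimate $\xi_2,\dots,\xi_K$ by zero. At a blind location, estimate $\xi_1(x)=\eta_1(x)$ by
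\[
\hat\eta_1(x)+c\big(Y_{x1}/\alpha-y^T\hat\eta(x)\big).
\]
At any other location use $Y_{xj}/\psi_1(T_{xj})$ for the first $j$ with $|\psi_1(T_{xj})|\ge\sqrt\tau$, and use zero if there is no such $j$.

The last $K-1$ components contribute $O(\tau^2)$ to the error. If such a $j$ exists, the mean squared error in $\xi_1$ is $O(\tau)$ by \eqref{eq:curves}. The probability that a location is not blind and has no such $j$ tends to zero with $\tau$. At a blind location the error in $\xi_1$ is $(\eone-cy)^T(\eta(x)-\hat\eta(x))$ plus independent noise of variance $O(\tau^2)$. Blindness of $x$ is independent of $\eta(x)-\hat\eta(x)$. So under either law the rule has error
\begin{equation}\label{eq:explicit}
\ell^m(\eone-cy)^TD\,(\eone-cy)+o_\tau(1)+O(1/n),
\end{equation}
where $D$ is the second moment matrix of $\eta(x)-\hat\eta(x)$ at an interior location under that law. The term $o_\tau(1)$ tends to zero with $\tau$, uniformly in $\hat\eta$ and in the covariance of $\eta$ at nonzero lags. Taking $\hat\eta=0$ and using Step 1 gives $\RP=\ell^m\cV(L)+o_\tau(1)$.

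\emph{Step 3: part (a).} The condition $F\succeq\kappa B$ gives
\[
\Var\Big(\sum_\Delta a_\Delta^T\eta(\Delta)\Big)\ge\kappa\sum_\Delta a_\Delta^TBa_\Delta\ge\kappa\,a_0^TBa_0
\]
for every finite sum. Hence $M\succeq\kappa B$ under the true law. Likewise $M\succeq\kappa I$ under the working law. By \eqref{eq:lower} and \eqref{eq:eig}, $R_*\ge\kappa\ell^m\cV(B)$ and $R_0\ge\kappa\ell^mv_1^2$.

Now take
\[
\hat\eta(x)=|W|^{-1}\sum_{\Delta\in W}S^{-1}\phi(T_{x+\Delta,1})Y_{x+\Delta,1}.
\]
Given $\eta$, the summands are independent with means $\eta(x+\Delta)$. Their unconditional second moments are finite and constant along the sequence. Thus $D$ is within $O(1/|W|)$ of the covariance of $\eta(0)-|W|^{-1}\sum_{\Delta\in W}\eta(\Delta)$, with a constant that depends on $\tau$. Along the sequence, this covariance tends to $(1+1/|W|)B$ under the true law and to $(1+1/|W|)I$ under the working law.

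Choose $\tau$ small, then $|W|$ large, then a late member of the sequence, and then $n$ large. For $c=1$ we have $\eone-cy=v_1v$. By \eqref{eq:explicit}, the working and true errors of this rule are arbitrarily close to $\ell^mv_1^2$ and $\ell^mv_1^2v^TBv$. The first matches the lower bound for $R_0$, so \eqref{eq:transfer} shows that $\RS$ is arbitrarily close to the second. Taking instead the $c$ that attains $\cV(B)$ matches the lower bound for $R_*$.

\emph{Step 4: part (b).} We use Kolmogorov's interpolation argument. If $P$ is a trigonometric polynomial with constant term $1$, the Cauchy--Schwarz inequality gives $1\le\int|P|^2f_k\int1/f_k=\int|P|^2f_k$. The fields are independent under the working law, so there $M\succeq I$. Hence $R_0\ge\ell^mv_1^2$.

Let $P_k(\omega)=1+\sum_{\Delta\in W}p_k(\Delta)e^{i\omega\cdot\Delta}$ be a Fej\'er mean of $1/f_k$ of high order, so that it is uniformly close to $1/f_k$. The variables $\eta_k(x)+\sum_{\Delta\in W}p_k(\Delta)\eta_k(x+\Delta)$ have true covariances $\int P_pP_qF_{pq}$, which are close to $B_{pq}$. Their working covariance matrix is close to $I$.

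Call a location $z$ \emph{good} if the $m\times K$ matrix $(\psi_k(T_{zj}))$ has smallest singular value at least $\sqrt\tau$. Since $m\ge K$, the probability of this has a limit of at least $(1-\ell)^m$ as $\tau\to0$. At a good location, least squares gives an estimate $\tilde\eta(z)$ of $\eta(z)$ with mean squared error $O(\|S^{-1}\|^2\sigma^2/\tau)=O(\tau)$. Put $\hat\eta_k(x)=-\sum_{\Delta\in W}p_k(\Delta)\tilde\eta_k(x+\Delta)$ if all of $x+W$ is good, and put $\hat\eta(x)=0$ otherwise. The second case is independent of $\eta$ and has probability at most $m|W|\ell+o_\tau(1)$.

Choose the $P_k$, then $\ell$ small, then $\tau$ small, and then $n$ large. This makes $D$ arbitrarily close to $B$ under the true law and to $I$ under the working law. It also makes the remainders in \eqref{eq:explicit} negligible relative to $\ell^m$. We finish with $c=1$ and \eqref{eq:transfer}, as in Step 3.
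\end{proof}

\subsection{Mat\'ern Fields with Prescribed Local Correlation}
\begin{lemma}\label{lem:matern}
Let $B$ be a correlation matrix and let $L$ be diagonal with all $L_k>1$. Put $a_k=\log L_k$ and $a=\min_ka_k$, and suppose that
\begin{equation}\label{eq:embed}
\frac{e^a-1}{a}\diag(a_1,\dots,a_K)\succ B-I .
\end{equation}
Then the hypotheses of Lemma \ref{lem:reduce}{\rm(a)} hold, as $\zeta\to\infty$, for covariance functions with
\[
C_{kk}(\Delta)=L_k\,\rho(|\Delta|;\zeta,\nu_k),\qquad \nu_k=\frac{a_k}{2\log\zeta},
\]
and with $C_{pq}\equiv0$ whenever $B_{pq}=0$.
\end{lemma}
\begin{proof}
Since $\zeta^{2\nu_k}=L_k$, formula \eqref{eq:matern} gives $C_{kk}(\Delta)=\int_0^\infty e^{-|\Delta|^2/(4s)}\gamma_k(ds)$, where
\[
\gamma_k(ds)=\Gamma(\nu_k)^{-1}s^{\nu_k-1}e^{-s/\zeta^2}\,ds
\]
has total mass $L_k$. For each fixed $s_0>0$,
\[
e^{-s_0/\zeta^2}\frac{s_0^{\nu_k}}{\Gamma(1+\nu_k)}\le\gamma_k(0,s_0]\le\frac{s_0^{\nu_k}}{\Gamma(1+\nu_k)},
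\]
and both sides tend to $1$. So mass $1$ moves to zero and mass $L_k-1$ moves to infinity. In particular, $C_{kk}(\Delta)\to L_k-1$ for $\Delta\ne0$.

Let $g_s$ be the lattice spectral density of $e^{-|\Delta|^2/(4s)}$. It is nonnegative and tends to $1$ uniformly as $s\to0$. Hence there are scalars $\kappa\to1$ with $\int_0^1g_s(\omega)\gamma_k(ds)\ge\kappa$ for all $k$ and $\omega$.

Choose $j$ with $a_j=a$, and let $\gamma$ be the restriction of $\gamma_j$ to $(1,\infty)$, normalized to mass $1$. Since $\nu_k\ge\nu_j$, on $(1,\infty)$ we have $\gamma_k\ge w_k\gamma$, where
\[
w_k=\frac{\Gamma(\nu_j)}{\Gamma(\nu_k)}\gamma_j(1,\infty)\longrightarrow\frac{a_k}{a}(e^a-1).
\]
Put $q(\Delta)=\int_1^\infty e^{-|\Delta|^2/(4s)}\gamma(ds)$, and let $g\ge0$ be its spectral density. Then $q(0)=1$, $q(\Delta)\to1$ for each $\Delta$, and $F_{kk}\ge\kappa+w_kg$. Also $q$ is bounded by a multiple of $C_{jj}$, so it decays exponentially. Define
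\[
C(\Delta)=\diag\big(C_{11}(\Delta),\dots,C_{KK}(\Delta)\big)+\kappa\big(1_{\{\Delta=0\}}-q(\Delta)\big)(B-I).
\]
Then $C(0)=L$, and $C(\Delta)\to L-B$ for $\Delta\ne0$. Moreover,
\[
F\succeq\kappa B+g\,\big\{\diag(w_1,\dots,w_K)-\kappa(B-I)\big\}.
\]
By \eqref{eq:embed}, the matrix in braces is positive definite for large $\zeta$. So $F\succeq\kappa B\succeq0$.
\end{proof}

\section{Proofs of Theorems \ref{thm:sharp} and \ref{thm:all}}\label{app:sharp}
Let $B_*$ attain \eqref{eq:theta}, and let $v_*$ be a unit eigenvector for $\vartheta$. If $\vartheta>1$, then $v_*$ has at least two nonzero coordinates, because $B_*$ has unit diagonal. If $\vartheta=1$, then $B_*=I$ and any unit vector will do. After relabeling and a change of sign, we may assume that the first coordinate of $v_*$ lies in $(0,1)$.

\begin{proof}[Proof of Theorem \ref{thm:all}]
The first claim follows from Theorem \ref{thm:upper}. For the second, take $v=v_*$, $L=I/r$ and $B=(1-\theta)I+\theta B_*$ with $0\le\theta\le1$. The largest eigenvalue of $B$ is $\beta=1+\theta(\vartheta-1)$, with eigenvector $v$. Choose $\theta$ so that $\beta<1/r$ and $\beta$ is arbitrarily close to $\min(\vartheta,1/r)$.

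Condition \eqref{eq:embed} reads $I/r\succ B$, so it holds. Lemma \ref{lem:matern} gives fields that satisfy (G) and share one Mat\'ern correlation. By Lemma \ref{lem:reduce}(a) and \eqref{eq:eig}, the vector $(R_0,\RS,R_*)/\RP$ approaches $(r,\beta r,\beta r)$.
\end{proof}

This also proves Theorem \ref{thm:sharp}(a) for $r\le1/K$ and Theorem \ref{thm:sharp}(b) for $r\le1/\vartheta$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a) for $r>1/K$]
Let $\one$ be the vector of ones. Take $B=\one\one^T$ and
\begin{equation}\label{eq:v}
v_1=\sqrt r,\qquad v_2=\dots=v_K=\sqrt{(1-r)/(K-1)} .
\end{equation}
Then $v_1^2=r$ and $v_1^2v^TBv=h_K(r)$. Take $L_1=1+\delta$ and let $L_2,\dots,L_K$ be large. The difference of the two sides of \eqref{eq:embed} has first diagonal entry $\delta$, off-diagonal entries $-1$, and remaining diagonal entries at least $\log L_k$. It is therefore positive definite once $L_2,\dots,L_K$ are large enough. Apply Lemmas \ref{lem:matern} and \ref{lem:reduce}(a), let $\delta\to0$, and use \eqref{eq:big}.

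For the remark after the theorem, note that $\one^Ty=1-\sqrt{h_K(r)}\ne0$, so $\cV(B)=0$. Also $\tr\Lambda=L_1+O(\tau^2)$, so $\RP/\tr\Lambda$ approaches $\ell^m$. We may take $\ell$ close to $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b) for $r>1/\vartheta$]
Take $v=v_*$. Let $g_1,g_2$ be nonnegative even trigonometric polynomials with integral $1$, and suppose that $f=\{g_1+(\vartheta-1)g_2\}/\vartheta$ is positive. Put $d=(\int1/f)^{-1}$ and
\[
F=\frac{1}{d\vartheta}\big\{g_1B_*+g_2(\vartheta I-B_*)\big\}\succeq0 .
\]
This field satisfies (G). It has $L=I/d$, all $f_k=f/d$, and $v^TFv=g_1/d$. By Lemma \ref{lem:reduce}(b), the pair $(R_0,\RS)/\RP$ approaches
\begin{equation}\label{eq:pair}
\Big(d,\ d^2\int g_1/f^2\Big).
\end{equation}

Let $u=\sqrt{(\vartheta-1)(1-r)/r}$ and $s=(1+u)/\vartheta$, so that $0<s<1$. Consider first the step functions $g_1=1_E/s$ and $g_2=1_{E^c}/(1-s)$, where $E=\{|\omega_1|\le\pi s\}$. For these,
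\[
\int\frac1f=\vartheta s^2+\frac{\vartheta(1-s)^2}{\vartheta-1}=1+\frac{u^2}{\vartheta-1}=\frac1r,
\qquad \int\frac{g_1}{f^2}=(1+u)^2 .
\]
So \eqref{eq:pair} equals $(r,r^2(1+u)^2)=(r,h_\vartheta(r))$. Now replace $g_1,g_2$ by their Fej\'er means. These are admissible, uniformly bounded and convergent in $L^1$, and the resulting $f$ stays between the two positive values of the step function. Hence \eqref{eq:pair} converges to $(r,h_\vartheta(r))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(c)]
Take $v$ as in \eqref{eq:v}. Let $\eta_1$ be independent of the other fields, with Mat\'ern correlation of smoothness $\nu$ and range $\zeta_1$, scaled so that $\int1/f_1=1$. As $\zeta_1\to0$, the spectral density of this correlation tends to $1$ uniformly. So $L_1\to1$.

Let $f$ and $g$ be the Mat\'ern densities \eqref{eq:alias} with smoothness $\nu$ and ranges $\zeta$ and $\zeta'=\zeta(K-1)^{-1/(2\nu)}$. Then
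\[
g/f=(K-1)\tilde f_{\zeta'}/\tilde f_\zeta\le K-1,
\]
and this ratio tends to $K-1$ at every $\omega\ne0$ as $\zeta\to\infty$. With $d=(\int1/f)^{-1}$, give $(\eta_2,\dots,\eta_K)$ the spectral density
\[
\frac1d\Big\{fI+\frac{g-f}{K-2}(\one\one^T-I)\Big\}.
\]
The matrix in braces has eigenvalue $g$ on $\one$ and eigenvalue $\{(K-1)f-g\}/(K-2)\ge0$ on its orthogonal complement. So the density is valid, and its integral is $I/d$.

The matrix $B$ of Lemma \ref{lem:reduce}(b) satisfies
\[
v^TBv=r+(1-r)\,\frac{\int(g/f)/\tilde f_\zeta}{\int1/\tilde f_\zeta}.
\]
For $\zeta\ge1$, the functions $1/\tilde f_\zeta$ are uniformly bounded and decrease to a limit that is positive for $\omega\ne0$. By dominated convergence, $v^TBv\to r+(1-r)(K-1)$. Also $L_k=1/d=c_\nu^{-1}\zeta^{2\nu}\int1/\tilde f_\zeta\to\infty$ for $k\ge2$. Lemma \ref{lem:reduce}(b) and \eqref{eq:big} complete the proof.
\end{proof}

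\section{Proofs for Section \ref{sec:sym}}\label{app:sym}
\begin{proof}[Proof of Proposition \ref{prop:sym}]
Let $D$ be the diagonal matrix that multiplies the field $\xi_k$ by $s_k$. Applying $\chi$ to the times replaces $\Phi$ by $\Phi D$. If we also replace $\xi$ by $D\xi$, then $Y$ is unchanged. Since $D\Sigma_0D=\Sigma_0$, the SPACE predictor becomes $D\hat\xi^{\rm S}$. So $\RS$ is the same under $\Sigma$ and $D\Sigma D$. For fixed $\Sigma_0$ it is affine in $\Sigma$, so it is also the same under $(\Sigma+D\Sigma D)/2$. This is the covariance with the stated blocks deleted. The errors $\RP$ and $R_0$ do not involve those blocks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Put $u=\sigma^{-2}$, $J_x=u\Phi_x^T\Phi_x$ and $M_x=(I+\Lambda J_x)^{-1}$. Define $U=E(M_x^TM_x)$ and $V=E(J_xM_x)$. The matrix $\Lambda^{1/2}\Phi_x^T\Phi_x\Lambda^{1/2}$ is bounded and positive semidefinite, so $U$ and $V$ are analytic in $u$ on a neighborhood of $[0,\infty)$. With $H=\int_0^1\phi(t)\phi(t)^TG(t,t)\,dt$, expansion at $u=0$ gives
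\[
U=I-2um\Lambda+O(u^2),\qquad V=umI-u^2\{mH+m(m-1)\Lambda\}+O(u^3).
\]
Hence
\[
(U\Lambda V)_{pq}+(U\Lambda V)_{qp}=-u^2m(\lambda_p+\lambda_q)H_{pq}+O(u^3).
\]
By \eqref{eq:asym}, this analytic function has only isolated zeros. Fix any $u>0$ that is not a zero. Let $O$ be the symmetric matrix whose only nonzero entries are $O_{pq}=O_{qp}=\pm\min_k\lambda_k/8$, with the sign chosen so that $\tr(U\Lambda VO)<0$.

Give the scores the covariance $C(\Delta)=\tau^{|\Delta|}\Lambda+1_{\{|\Delta|=1\}}O$. Its spectral density is positive definite for small $\tau>0$. Order the scores by location, and let $A$ be the adjacency matrix of the grid. Then
\[
\Sigma=\Sigma_0+A\otimes O,\qquad \Sigma_0=I\otimes\Lambda+\tau A\otimes\Lambda+o(\tau).
\]
Here and below, matrix remainders are in operator norm, and all remainders are uniform in $n$ and the design.

Let $J$ and $\bar M$ be block diagonal with blocks $J_x$ and $M_x$. The error vector of SPACE is $M\xi$ plus a noise term, where
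\[
M=(I+\Sigma_0J)^{-1}=\bar M-\tau\bar M(A\otimes\Lambda)J\bar M+o(\tau).
\]
Since $A$ has zero diagonal, $R_0=N^{-1}E\tr(M\Sigma_0)=\RP+o(\tau)$. For the same reason the term of order zero vanishes in
\begin{align*}
\RS-R_0&=N^{-1}E\tr\{M(A\otimes O)M^T\}\\
&=-\frac{2\tau}{N}\sum_{x}\sum_{z:\,|z-x|=1}E\tr(M_x\Lambda J_zM_zOM_x^T)+o(\tau)\\
&=-8\tau(1-1/n)\tr(U\Lambda VO)+o(\tau).
\end{align*}
The last step uses the independence of the times at $x$ and $z$. For small $\tau$, the difference $\RS-\RP$ is therefore bounded away from zero over $n\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
Let $\rho_1(\Delta)=e^{-|\Delta|/\zeta}$ with $\zeta>1$, and let $\rho_2(\Delta)=e^{-|\Delta|}$. Denote their spectral densities by $f_1$ and $f_2$. Put $\gamma=\min(\min f_1,\min f_2)\in(0,1]$ and $\Lambda=\diag(1+\gamma,1)$. With $Q$ the rotation by $\pi/4$, define
\[
C(\Delta)=Q\diag\big(\lambda_1\rho_1(\Delta),\rho_2(\Delta)\big)Q^T+1_{\{\Delta=0\}}(\Lambda-Q\Lambda Q^T).
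\]
Since $\|\Lambda-Q\Lambda Q^T\|\le\gamma$, this is a valid covariance. It has $C(0)=\Lambda$ and eigenvalue ratios $\rho_1,\rho_2$. The true spectral density of $\xi_1$ is $(\lambda_1f_1+f_2+\gamma)/2$, which is at least the absolute constant $c_0=\frac12\min f_2$.

Let $\nabla$ take all $n(n-2)$ second differences along the first axis of the grid. Then $\|\nabla\|\le4$ and $E|\nabla\xi_1|^2\ge6c_0n(n-2)$. Let $\Omega$ be the working covariance matrix of the first field, with entries $\lambda_1\rho_1(x-z)$. Formula \eqref{eq:alias} with $\nu=1/2$ gives
\[
\|\nabla\Omega\nabla^T\|\le2\sup_\omega|1-e^{i\omega_1}|^4f_1(\omega)\le c_1/\zeta
\]
for an absolute constant $c_1$.

The predictor $\hat\xi$ minimizes $\sigma^{-2}|Y-\Phi\xi|^2$ plus the quadratic form of the inverse working covariance. Comparison with $\xi=0$ gives $\hat\xi_1^T\Omega^{-1}\hat\xi_1\le|Y|^2/\sigma^2$. Therefore
\[
E|\nabla\hat\xi_1|^2\le\frac{c_1}{\zeta\sigma^2}E|Y|^2\le\frac{c_1Nm(3+\sigma^2)}{\zeta\sigma^2}.
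\]
Given $\sigma$, choose $\zeta$ so that this is at most $c_0N/100$. By the triangle inequality,
\[
4\big(E|\hat\xi_1-\xi_1|^2\big)^{1/2}\ge\sqrt{6c_0n(n-2)}-\sqrt{c_0N}/10 .
\]
So the error is at least $c_0/4$ for all large $n$. On the other hand,
\[
\RP\le E\tr\big(I/2+\sigma^{-2}\Phi_x^T\Phi_x\big)^{-1}.
\]
This bound does not involve $\zeta$. It tends to zero with $\sigma$ by dominated convergence, because $\Phi_x$ has rank two almost surely. Choosing $\sigma$ small and then $\zeta$ large proves the theorem.
\end{proof}

\end{document}
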